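# A Trichotomy for the k-Feature Set Problem with Replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the parameterized complexity of selecting $k$ features on every class of binary data matrices that is closed under deleting examples, features and active bits, when each example and feature may be replicated up to $r$ times and $k+r$ is the parameter. The problem is fixed-parameter tractable (uniformly, if the bounds describing the class are computable), W[1]-complete, or W[2]-complete. The last case is that of the class of all matrices. The tractable classes are characterized by a condition that lies strictly between nowhere denseness and the exclusion of an all-ones submatrix. The algorithm also applies to the original problem, without replicates. For that problem we further prove that forbidding any one submatrix places it in W[1].

## 1 Introduction

Building a diagnostic test from expression data, or finding the regulators of a gene in a Boolean network, requires choosing a few genes that account for an observed outcome. The combinatorial core of this task is the Feature Set problem of Davies and Russell [5]:

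- **Input:** $m$ examples, each with $n$ binary features and a binary target, and an integer $k>0$.
- **Question:** Is there a set of at most $k$ features on which every two examples with different targets differ?

Cotta and Moscato [4] proved that the problem is W[2]-complete in $k$. They proposed identifying its tractable subclasses, and pointed to the number of active bits per example. If this number is at most $d$, the problem is an instance of $2d$-Hitting Set and is fixed-parameter tractable. Restrictions on the Hamming distances between examples were later studied for related problems [10, 13].

Two general results mark out the range in which a classification should be sought. Every first-order property, Feature Set included, is tractable on nowhere dense classes [11]. For first-order logic as a whole, this is the limit among classes closed under subgraphs [6]. Dominating Set, the source of the reduction in [4], remains tractable much further, on all biclique-free classes [14, 16]. Less is known about the border between W[1] and W[2]. Hitting Set is W[1]-hard in VC-dimension two [2], and membership in W[1] is known for domination in certain geometric graphs [1].

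The main result of this work is a trichotomy for all classes closed under deleting examples, features and active bits. It shows that the border of tractability for Feature Set is neither of the two above. What matters is the structure of the examples that can be told apart by the active bits of a few other examples.

The classification allows *replicates*: each example and each feature may be recorded up to $r$ times, active bits may be lost in the copies, and $r$ is part of the parameter. The hardness half needs this assumption, and we do not classify every class for $r=1$. The algorithm and the W[1] upper bound hold with or without it. The next section proves these results and draws several consequences for the original problem.

## 2 Parameterized Complexity of Feature Set on Classes of Matrices

An example is identified with its set of active bits, and is *positive* or *negative* according to its target. Its *trace* on a set $S$ of features is its intersection with $S$. Thus $S$ is a *feature set* if no positive example has the same trace on $S$ as a negative one. Supersets of feature sets are feature sets, and we assume $k\le n$.

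The data matrix $M$ has the examples as rows and the features as columns. Targets are not part of $M$ and are never restricted. The bipartite graph $G(M)$ joins each row to its active bits.

A class of matrices is *hereditary* if it is closed under deleting and permuting rows and columns. It is *monotone* if it is also closed under changing ones to zeros. It is *proper* if it omits some matrix. A matrix is *$t$-free* if it has no $t\times t$ all-ones submatrix. Every proper monotone class is $t$-free for some $t$.

A matrix $M'$ is an *$r$-replica* of $M$ if some map, at most $r$-to-one, sends the rows of $M'$ to rows of $M$ and its columns to columns of $M$, so that ones go to ones. Let $\mathcal C^{[r]}$ be the class of $r$-replicas of members of $\mathcal C$. It is monotone, and $(\mathcal C^{[r]})^{[r']}\subseteq\mathcal C^{[rr']}$. If $\mathcal C$ is $t$-free, then $\mathcal C^{[r]}$ is $rt$-free. The problem to be classified is the following:

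- **Instance:** Integers $k,r>0$, and examples whose matrix is promised to lie in $\mathcal C^{[r]}$.
- **Parameter:** $k+r$.
- **Question:** Is there a feature set of size at most $k$?

An *$\ell$-subdivision* of the clique $K_N$ replaces each edge by a path with at most $\ell$ edges. The original vertices are its *branch vertices*. A graph class is *nowhere dense* if for every $\ell$ there is an $N$ such that no member has an $\ell$-subdivision of $K_N$ as a subgraph [12].

**Definition:** A matrix is *$h$-anchored* if there is a set $U$ of features, contained in the union of at most $h$ rows called *hubs*, such that no trace on $U$ is shared by more than $h$ rows. A monotone class $\mathcal C$ is *tame* if for all $h,\ell$ there is an $N=N(h,\ell)$ such that $G(M)$ contains no $\ell$-subdivision of $K_N$ for any $h$-anchored $M\in\mathcal C$. Otherwise $\mathcal C$ is *wild*.

For example, let $B_N$ have $N\ge3$ features, with all pairs of features and the full set as its rows. It is 1-anchored and contains a 2-subdivision of $K_N$. Hence a tame class omits some $B_N$, and is $N^2$-free for that $N$.

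The two main results can now be stated.

**Proposition 1:** Let $\mathcal C$ be monotone. Feature Set with replicates on $\mathcal C$, parameterized by $k+r$, is

(a) fixed-parameter tractable if $\mathcal C$ is tame;

(b) W[1]-complete if $\mathcal C$ is wild and proper;

(c) W[2]-complete if $\mathcal C$ contains all matrices.

In (a), the running time is $f(k,r)(mn)^{O(1)}$ with an absolute exponent. If $N(h,\ell)$ is computable, there is a single algorithm and $f$ is computable. Otherwise the algorithm may depend on $k$ and $r$.

**Proposition 2:** On every proper hereditary class, Feature Set without replicates, parameterized by $k$, belongs to W[1].

**Proof of both propositions:** Item (c) is the theorem of [4]. Hardness in (b) is proved in Subsection 2.1. Membership in (b) and Proposition 2 are proved in Subsection 2.2, and item (a) in Subsection 2.3. □

### 2.1 Feature Set with replicates is W[1]-hard on wild classes

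The first step is to find a standard family of matrices among the replicas of any wild class.

Let $\ell\ge2$ be even and let $\sigma\in\{\text{row},\text{column}\}$. Replace each edge of the clique on $\{1,\dots,N\}$ by a path with exactly $\ell$ edges. Read this bipartite graph as a matrix whose branch vertices are on side $\sigma$. The branch vertices form *layer* 0. For $0<i<\ell$, layer $i$ consists of the $i$-th inner vertices of the paths from $a$ to $b$, where $a<b$.

Give every row $q$ a new active feature $\tau(q)$, its *tag*. For each layer of rows, add an extra row consisting of the tags of that layer. Call the resulting matrix $T_N(\ell,\sigma)$.

**Lemma 1:** If $\mathcal C$ is wild, there are $\ell,\sigma,r_0$ such that $T_N(\ell,\sigma)\in\mathcal C^{[r_0]}$ for every $N$.

**Proof:** We use the canonical Ramsey theorem [7]. It says that for every $\nu$, any function on the pairs $a<b$ of a large enough ordered set has one of four forms on some $\nu$-element subset. It is constant, or an injective function of $a$, of $b$, or of $(a,b)$.

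For some $h$ and $\ell_0$, the $h$-anchored members of $\mathcal C$ contain $\ell_0$-subdivisions of arbitrarily large cliques. Fix $N$. Take such a matrix $M$, with its set $U$, and let $I$ index the branch vertices. We shrink $I$ in boundedly many steps. Each step can retain any prescribed number $\nu$ of indices if $I$ was large enough before it. We always take $\nu\ge N+hN^2+h+2$.

By Ramsey's theorem, we may assume that all branch vertices lie on one side $\sigma$ and all paths have one length $\ell\le\ell_0$. This length is even. For each layer of rows in turn, we seek pairwise distinct tags $\tau(q)\in q\cap U$.

In layer 0 they can be chosen greedily. Indeed, after $j$ tags have been chosen, at most $h2^j$ rows have their trace on $U$ inside the set of chosen tags.

Consider another layer, with rows $q_{ab}$ and traces $A_{ab}=q_{ab}\cap U$. By Ramsey's theorem, we may assume that all $A_{ab}$ have at least $\nu^2$ elements, or that all have the same size $s<\nu^2$. In the first case, keep $\nu$ indices and choose tags greedily. In the second, apply the canonical theorem successively to the $s$ functions "the $p$-th smallest element of $A_{ab}$", ending with $\nu$ indices. If one of these functions is injective in $(a,b)$, it provides the tags.

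Suppose that none is. The set $A_{ab}$ cannot depend on $a$ alone or on $b$ alone, since $\nu-1>h$ rows would then share a trace. So there are injective families $(u_a)$ and $(v_b)$ with $u_a,v_b\in A_{ab}$ for all $a<b$. Let $a_1,\dots,a_N$ be the first $N$ indices. Among the remaining ones choose distinct indices $b_e$, one for each edge $e$ of $K_N$, such that all $v_{b_e}$ lie in one hub. Map $T_N(4,\text{column})$ to $M$ as follows:

- Branch vertex $i$ goes to $u_{a_i}$.
- The two rows on the path $e=ij$ go to $q_{a_ib_e}$ and $q_{a_jb_e}$.
- Their tags and the middle feature of that path go to $v_{b_e}$.
- The two extra rows go to the chosen hub.

This map preserves ones and is at most 4-to-one. So in this case $T_N(4,\text{column})\in\mathcal C^{[4]}$.

If this case never arises, every layer of rows receives tags. By Ramsey's theorem again, we may assume that the tags of each layer lie in one hub. Then $T_N(\ell,\sigma)$ is an $(\ell+1)$-replica of $M$.

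Only finitely many pairs $(\ell,\sigma)$ occur, so one of them occurs for infinitely many $N$. Since $T_N$ is a submatrix of $T_{N+1}$, it serves for all $N$, with $r_0=\ell_0+4$. □

The reduction starts from Multicolored Clique, which is W[1]-hard [8]:

- **Instance:** A graph on $\{1,\dots,N\}$, whose vertices are split into $\kappa\ge2$ intervals, each an independent set.
- **Question:** Is there a clique with one vertex in each interval?

The parameter is $\kappa$. We may assume that every two intervals are joined by an edge.

In the subdivided clique of $T_N(\ell,\sigma)$, keep the branch vertices and the paths that correspond to edges of the input graph. Color each branch vertex by its interval. Color each inner vertex by its layer and the intervals of the two ends of its path. The colors are the nodes of a subdivision $\Gamma$ of $K_\kappa$. The required clique exists if and only if one vertex of each color can be chosen so that colors adjacent in $\Gamma$ receive adjacent vertices.

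Suppose that $\alpha$ colors consist of rows and $\beta$ consist of columns. Put $w=\beta+1$ and $k=w\alpha+\beta$. The features of the new instance are the colored columns, together with $w$ symbols $q^1,\dots,q^w$ for every colored row $q$. The examples are:

- a negative null example, as in [4];
- a positive example $R^i=\{q^i:q\in R\}$ for each row color $R$ and each $i\le w$;
- a negative example $\{q^i\}\cup(q\cap F)$ for each $q\in R$, each $i\le w$, and each color $F$ adjacent to $R$ in $\Gamma$.

Send $q^i$ to $\tau(q)$ and each colored column to itself. Send $R^i$ to the extra row of its layer, $\{q^i\}\cup(q\cap F)$ to $q$, and the null example to any row. This shows that the matrix is a $(w\kappa^2+1)$-replica of $T_N(\ell,\sigma)$. It therefore lies in $\mathcal C^{[r]}$ with $r=r_0(w\kappa^2+1)$. Both $k$ and $r$ depend only on $\kappa$, and the construction takes polynomial time.

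Suppose that a valid choice of rows $q_R$ and columns $s_F$ exists. Let $S$ consist of all $q_R^i$ and all $s_F$. The trace of $R^i$ is $\{q_R^i\}$. A negative example that contains $q_R^i$ also contains some $s_F$. Hence $S$ is a feature set of size $k$.

Now let $S$ be any feature set with $|S|\le k$. Because of the null example, $S$ meets each of the $w\alpha$ disjoint sets $R^i$. At most $\beta$ of them are met more than once. Since $w>\beta$, every row color $R$ has an index $i$ and a row $q_R$ with $S\cap R^i=\{q_R^i\}$.

To separate $R^i$ from $\{q_R^i\}\cup(q_R\cap F)$, the set $S$ must meet $q_R\cap F$. This holds for every $F$ adjacent to $R$. So $S$ meets all $\beta$ column colors, and by its size it meets each $F$ in a single column $s_F$. The rows $q_R$ and the columns $s_F$ form a valid choice. This proves hardness.

### 2.2 Feature Set belongs to W[1] on proper classes

Deciding whether a finite relational structure satisfies an existential first-order sentence is in W[1], with the length of the sentence as parameter [9]. The obstacle to using this is the universal quantification over examples. It will be replaced by an exact count, as Cesati did for Perfect Code [3].

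Call a set $J$ of features *$\theta$-shattered* if it is empty or each of its $2^{|J|}$ subsets is the trace on $J$ of at least $\theta$ examples. Let $\mathcal S$ be the family of $\theta$-shattered sets of size at most $k$.

**Lemma 2:** Given an instance and an integer $\theta\ge1$, an equivalent instance of existential model checking can be built in time $f(k,\theta)(mn|\mathcal S|)^{O(1)}$, with $f$ computable. The sentence depends only on $k$ and $\theta$.

**Proof:** For $Z\subseteq\{0,1\}^k$, say that $Z$ shatters $J\subseteq\{1,\dots,k\}$ if all $2^{|J|}$ patterns on $J$ occur in $Z$. The monomials $x^J=\prod_{i\in J}x_i$ of the shattered sets span all rational-valued functions on $Z$ [15]. Indeed, a missing pattern on $J$ gives a product of factors $x_i$ and $1-x_i$ that vanishes on $Z$. This expresses $x^J$ on $Z$ through smaller monomials.

For $z\notin Z$, apply this fact to $Z\cup\{z\}$ to obtain a polynomial $P_z$ that is 0 on $Z$ and 1 at $z$. If $Z\cup\{z\}$ shatters $J$ and $i\in J$, then $Z$ shatters $J\setminus\{i\}$, because each pattern on that set occurs at least twice in $Z\cup\{z\}$.

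Let $P_Z$ be the multilinear form of $\sum_{z\notin Z}P_z^2$, with denominators cleared. It is zero on $Z$ and positive elsewhere on $\{0,1\}^k$. The variables of each of its monomials are covered by at most two sets shattered by $Z$ and two further indices.

The family $\mathcal S$ is closed under subsets, so it can be listed by increasing size within the stated time. Let $\mathcal T$ consist of all subsets of the sets $J\cup J'\cup\{j,j'\}$, where $J,J'\in\mathcal S$ and $j,j'$ are features. For $J\in\mathcal T$ and $y\in\{0,1\}$, compute the number $n_y(J)$ of examples with target $y$ that contain $J$.

The sentence is a disjunction over all pairs of functions $\mu_0,\mu_1:\{0,1\}^k\to\{0,\dots,\theta\}$ with disjoint supports. Put $Z_y=\{z:\mu_y(z)=\theta\}$ and write $P_{Z_y}=\sum_J a_{y,J}x^J$. The disjunct asserts that there are distinct features $s_1,\dots,s_k$ such that, for both values of $y$:

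(i) for every $z$, there are $\mu_y(z)$ distinct examples with target $y$ and pattern $z$ on $s_1,\dots,s_k$;

(ii) every set $s_J=\{s_i:i\in J\}$ with $a_{y,J}\ne0$ lies in $\mathcal T$, and

$$\sum_J a_{y,J}\,n_y(s_J)=\sum_z\mu_y(z)P_{Z_y}(z).\tag{1}$$

The structure contains the examples, the features, the members of $\mathcal T$, and the integers of absolute value at most $f(k,\theta)m$. Its relations record the sorts, the data, the counts $n_y$, addition, the constants $0,1,\emptyset$, and the triples $(J,j,J\cup\{j\})$ within $\mathcal T$. Condition (ii) is existential, since $s_J$ can be built one feature at a time and the sum one addition at a time. Condition (i) is clearly existential.

Let $N_y(z)$ be the true number of examples with target $y$ and pattern $z$. The left side of (1) equals $\sum_zN_y(z)P_{Z_y}(z)$. If a disjunct holds, then (i) gives $N_y\ge\mu_y$, and (1) forces $N_y=\mu_y$ outside $Z_y$. So $N_y$ and $\mu_y$ have the same support. The supports of $N_0$ and $N_1$ are thus disjoint, and $\{s_1,\dots,s_k\}$ is a feature set.

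Conversely, given a feature set of size $k$, take $\mu_y=\min(N_y,\theta)$. If $Z_y$ shatters $J$, then $s_J$ is $\theta$-shattered. Hence all the sets required in (ii) lie in $\mathcal T$, and the disjunct holds. □

It remains to bound $|\mathcal S|$.

Suppose that a hereditary class omits some $a\times b$ matrix. That matrix is a submatrix of the one listing all patterns on $a+b$ features. So no $a+b$ features are 1-shattered, and $\theta=1$ gives $|\mathcal S|\le(n+1)^{a+b}$. This proves Proposition 2. By the null-example reduction of [4], it also places Hitting Set of bounded VC-dimension in W[1].

Suppose that $\mathcal C$ is $t$-free and the matrix lies in $\mathcal C^{[r]}$. Take $\theta=rt$. A nonempty $\theta$-shattered set is contained in $rt$ rows, which have at least $t$ distinct images under the replica map. Its features therefore have fewer than $t$ distinct images. Hence $|\mathcal S|\le(n+1)^t2^{rt}$. This proves membership in Proposition 1(b).

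### 2.3 Feature Set is fixed-parameter tractable on tame classes

**Lemma 3:** If $\mathcal C$ is tame, so is every $\mathcal C^{[r]}$. Its bounds are computable from $r$ and those of $\mathcal C$.

**Proof:** Let $\mathcal C$ be $t$-free. Let $M'$ be $h$-anchored by $U$, and let $\varphi$ exhibit it as an $r$-replica of $M\in\mathcal C$. Delete the rows of $M$ outside the image of $\varphi$. The set $\varphi(U)$ is covered by at most $h$ rows of $M$.

Consider the rows of $M$ with a given trace $A$ on $\varphi(U)$. If $|A|\ge t$, there are fewer than $t$ of them. Otherwise, their preimages have traces on $U$ inside $\varphi^{-1}(A)$, a set of fewer than $rt$ features. There are then at most $h2^{rt}$ such rows. Thus $M$ is $h2^{rt}$-anchored.

Suppose that $G(M')$ contains an $\ell$-subdivision of $K_{N'}$, where $N'>2r\ell N^3$. Two of its vertices *clash* if they have the same image and either both are branch vertices or they lie on no common subdivided edge. Choose $N$ branch vertices at random and keep the paths between them.

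There are at most $rN'$ clashes of the first kind, and each survives with probability at most $(N/N')^2$. There are at most $r\ell N'^2$ of the second kind. Each of these needs at least three branch vertices to be chosen, so it survives with probability at most $(N/N')^3$. Some choice therefore leaves no clash.

For that choice, shorten the image of each path to a path. The result is an $\ell$-subdivision of $K_N$ in $G(M)$, which is impossible for $N=N(h2^{rt},\ell)$. □

The next lemma is a sunflower-type argument of the kind used for domination in biclique-free graphs [14, 16].

**Lemma 4:** Let $Q$ be a family of at least $g=2t(2k)^t$ rows of a $t$-free matrix. In polynomial time one can find $Q'\subseteq Q$ with $|Q'|\ge2$, and a *core* $c$ of fewer than $t$ features contained in every row of $Q'$, with the following property. For each set $S$ of at most $k$ features, some $q\in Q'$ satisfies $q\cap S=c\cap S$.

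**Proof:** Start with $Q'=Q$ and $c=\emptyset$. While a feature outside $c$ is active in at least $|Q'|/(2k)$ rows of $Q'$, add it to $c$ and keep only those rows. After at most $t$ steps, at least $2t$ rows remain. Since the matrix is $t$-free, the process stops in fewer than $t$ steps. At that point $S\setminus c$ meets fewer than half of the rows of $Q'$. □

Let the input matrix lie in $\mathcal C^{[r]}$. Choose $t$ so that this class is $t$-free, and take $g$ from Lemma 4. The algorithm has three stages.

*Stage 1: finding the hubs.* Maintain a set $S_0$ of selected features, initially empty. A *cell* consists of the examples with a given trace on $S_0$.

Suppose that a cell has at least $g$ positive and $g$ negative examples. Let $c^+$ and $c^-$ be cores of these two families. By Lemma 4, the cores have the same trace on $S_0$. By the same lemma, they have different traces on every feature set of size at most $k$. Each such set therefore contains a feature of the symmetric difference $c^+\triangle c^-$, and this feature is not in $S_0$.

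Branch on the feature to be added to $S_0$. Abandon the branch if $|S_0|=k$ or there is no candidate. At most $(2t)^k$ branches survive, and every feature set of size at most $k$ contains the set $S_0$ of one of them.

In a surviving branch, each cell has a target value taken by fewer than $g$ of its examples. Fix one such value per cell and call those examples *hubs*. There are at most $2^kg$ hubs. Let $U$ be their union. For $S\supseteq S_0$, any two examples with different targets and equal traces on $S$ lie in one cell, so one of them is a hub.

*Stage 2: anchoring the matrix.* Suppose that $g$ non-hubs have the same trace $A$ on $U\cup S_0$. They lie in one cell and so have the same target. Apply Lemma 4 to them, and replace $Q'$ by the single non-hub $q^*=A\cup c$ with that target. The trace of $q^*$ on $U\cup S_0$ is still $A$, and $c\subseteq q^*\subseteq q$ for all $q\in Q'$. In particular, the matrix stays in $\mathcal C^{[r]}$.

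This replacement preserves the feature sets $S\supseteq S_0$ of size at most $k$. It creates no conflict, because by Lemma 4 some $q\in Q'$ has the same trace on $S$ as $q^*$. It removes none either. If $q\in Q'$ has the same trace as a hub, then $q\cap S\subseteq U$, so $q\cap S\subseteq A$ and $q^*\cap S=q\cap S$.

Each replacement reduces the number of rows. When none is possible, a trace on $U$ is shared by at most $2^kg$ non-hubs. The matrix is then $h$-anchored with $h=2^{k+1}g$.

*Stage 3: model checking.* Grohe, Kreutzer and Siebertz [11] proved that, on a nowhere dense class, every first-order property of vertex-colored graphs is decidable in time $O(|V|^{1+\varepsilon})$ for each $\varepsilon>0$. If the bounds defining the class are computable, there is one algorithm, with computable dependence on the sentence.

Let $\mathcal N$ contain, for every $j$ and every $j$-anchored $M\in\mathcal C^{[j]}$, the graph $G(M)$ with each edge replaced by a path of exactly $j$ edges. This class is nowhere dense. Indeed, in an $\ell$-subdivision of $K_N$ with $N\ge4$, the branch vertices must be vertices of $G(M)$. Hence $j\le\ell$, and $G(M)$ itself contains an $\ell$-subdivision of $K_N$. Since $M$ is then an $\ell$-anchored member of $\mathcal C^{[\ell]}$, Lemma 3 bounds $N$.

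Take $j=\max(h,r)$ and form this graph for the reduced matrix. Use colors to mark the features, the set $S_0$, and the positive and negative examples. A feature is active in an example exactly when they are at distance $j$. The existence of a feature set $S\supseteq S_0$ of size at most $k$ is thus a first-order property depending only on $k$ and $j$. Deciding it in every surviving branch proves Proposition 1(a).

### 2.4 Consequences for Feature Set without replicates

Monotone classes with nowhere dense graphs are tame. So is the class with at most $d$ active bits per example, whose $h$-anchored members have at most $h2^{hd}$ rows. For $d\ge2$ that class is not nowhere dense. On the other hand, the matrices $B_N$ generate a 3-free class that is wild. Tameness therefore lies strictly between the two conditions mentioned in the introduction. The following example restricts neither the rows nor the columns in size.

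**Corollary 1:** Feature Set is fixed-parameter tractable in $k$ when $G(M)$ has no cycle of length at most 8.

**Proof:** Let $M$ be $h$-anchored. Delete the hubs and the at most $h$ rows disjoint from $U$. Every remaining row meets a hub.

A remaining row has at most $h$ features that it shares with other remaining rows. Otherwise two of these features lead to the same hub, which closes a cycle of length at most 8.

A feature $s$ lies in at most $2h$ remaining rows. Otherwise $h+1$ of them contain a feature of $U\setminus\{s\}$. Two of these lead to the same hub, which closes a cycle of length at most 6.

Any subdivided clique in $G(M)$ thus has $O(h)$ branch vertices. The class is tame, with computable bounds. □

Let $\pi$ be a computable integer-valued measure of matrices. Call it *robust* if $\pi(M')\le\gamma(\pi(M),r)$ whenever $M'$ is an $r$-replica of $M$, where $\gamma$ is computable and $\gamma(x,1)=x$. The maximum number of ones in a row, the maximum number in a column, and the degeneracy of $G(M)$ are examples.

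**Corollary 2:** For robust $\pi$, Feature Set parameterized by $k+\pi$ is non-uniformly fixed-parameter tractable if every class $\{M:\pi(M)\le x\}$ is tame. Otherwise it is W[1]-hard.

**Proof:** These classes are monotone. In the first case, apply Proposition 1(a), whose exponent is absolute. In the second, apply Subsection 2.1 to a wild one. Robustness bounds $\pi$ on the resulting instances by a computable function of $\kappa$. □

For classes that place no restriction on examples with two active bits, there is a complete classification in terms of $k$ alone.

**Corollary 3:** Let $\mathcal C$ be proper, monotone, and closed under adding rows with at most two active bits. If there is a $d$ such that no member has more than $d$ rows with more than $d$ active bits, then Feature Set on $\mathcal C$ is fixed-parameter tractable in $k$. Otherwise it is W[1]-complete.

**Proof:** In the first case, call a row *heavy* if it has more than $d$ active bits, and *light* otherwise. Branch, in at most $2d$ ways per step, until the selected features separate all light rows with different targets. If any feature set exists, the selection can be completed by adding $d+1$ active bits of each heavy row and one feature per pair of heavy rows. A smallest completion thus adds $O(d^2)$ features, and exhaustive search finds it in polynomial time.

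In the second case, use the reduction of Subsection 2.1 with $\ell=2$ and $\sigma=\text{column}$. It produces at most $k$ positive examples, which are pairwise disjoint, and negative examples with at most two active bits. Suppose that it uses $n$ features. Some member of $\mathcal C$ has $k+1$ rows with at least $n$ active bits each. Choose disjoint subsets of these rows to serve as the positive examples and the remaining features. Erase everything else and add the negative examples. This shows that the instance lies in $\mathcal C$. Membership follows from Proposition 2. □

The classes in the first case can contain every $B_N$ and so be wild. Replicates therefore cannot simply be dropped from Proposition 1(b), unless FPT = W[1].

Finally, consider two parameters for which Dominating Set is fixed-parameter tractable [16].

**Corollary 4:** Feature Set is W[1]-complete in $k$ plus the degeneracy of $G(M)$. It is W[2]-hard under randomized reductions in $k$ plus the order of the largest square all-ones submatrix.

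**Proof:** The hard instances in Corollary 3 have degeneracy at most 2. For membership, order the vertices of $G(M)$ so that each has at most $d$ later neighbors, and take $\theta=d+1$. A nonempty $\theta$-shattered set $J$ forms a biclique with $d+1$ rows. The first vertex of this biclique must be a row, and $J$ is a set of its later neighbors. Hence $|\mathcal S|\le m2^d+1$, and Lemma 2 applies.

For the second claim, take an instance of Dominating Set with parameter $k$. Let $V_1,\dots,V_k$ be disjoint copies of its vertex set, with union $V$. For each vertex $v$, let $q_v\subseteq V$ consist of the copies of the vertices that do not dominate $v$. The answer is yes exactly when some transversal of $V_1,\dots,V_k$ is contained in no $q_v$.

Let $b\ge8$ be the least integer with $L=b^k\ge|V|$. Replace each $q_v$ by $L^2$ random subsets, each keeping every element independently with probability $1/b$. A transversal inside $q_v$ lies in a given one of these subsets with probability $1/L$. The replacement therefore changes the answer with probability at most $L^ke^{-L}\le e^{-4}$. The expected number of $5k\times5k$ all-ones submatrices among the subsets is at most $L^{15k}L^{5k}b^{-25k^2}=L^{-5k}$.

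Add two features $z,z'$. The positive examples are $V_1,\dots,V_k$, $\{z\}$, $\{z'\}$ and $V\cup\{z,z'\}$. The negative examples are the null example and $q\cup\{z,z'\}$ for each random subset $q$. The feature sets of size at most $k+2$ are precisely the sets formed by $z$, $z'$ and a transversal contained in no $q$. With probability above $2/3$, the answer is preserved and the matrix is $(6k+4)$-free. □

## 3 Conclusions

This work has classified Feature Set with replicates on all monotone classes of data. Unless FPT = W[1], tractability is governed by the anchored matrices of the class, that is, those whose examples are almost determined by the active bits of a few of them. Unless W[1] = W[2], the W[2]-completeness established in [4] does not survive the exclusion of any single submatrix.

Two questions remain open. One is the exact border between tractability and W[1]-hardness for arbitrary monotone classes when $r=1$. Corollary 3 settles it for one family of classes and shows that it extends beyond tameness. The other is the same border for hereditary classes of dense data, where Proposition 2 already supplies the upper bound.
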